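\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Risk}{\mathcal R}
\newcommand{\TV}{\mathrm{TV}}

\title{\sf Learning Tree Proposals for ABC at Polylogarithmic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To match $S$ bits of data, Approximate Bayesian Computation (ABC) by rejection spends up to $2^S$ simulations per posterior draw on average. Sequential schemes try to do better by fitting trees to past acceptances, at the risk of discarding a mode before it becomes visible. We prove that a scheme of this kind succeeds on average over prior predictive data. Suppose that, at each tolerance, some proposal in a class of VC dimension $V$ covers the posterior and needs $M$ simulations per acceptance. Without knowing these proposals, our sampler reaches total variation error $\delta$ with $O(MVS^2/\delta)$ simulations. This follows from an oracle inequality that holds for every prior and every simulator, with no smoothness, unimodality or mixing condition. A lower bound for all adaptive algorithms shows that the order $MVS^2/\delta$ is sharp up to a constant. The cost becomes exponential again if the number of rounds is bounded, if the guarantee must hold for every data set, or if the VC dimension is infinite.
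\end{abstract}

\section{Introduction}

Rejection ABC draws a parameter from the prior, simulates data, and keeps the parameter if the simulation resembles the observation. If a fraction $Z$ of trials succeeds, a posterior draw costs $1/Z$ simulations. Adaptive ABC is meant for problems in which that is unaffordable. Its basic question is therefore whether a good proposal can be \emph{found} with far fewer than $1/Z$ simulations, and without losing part of the posterior along the way.

O'Hagan, Kim and Ro\v{c}kov\'a \cite{okr} proposed a nested algorithm for this purpose, ABC-Tree. Its outer loop lowers the tolerance and refits a classification tree to the acceptances. Its inner loop treats the leaves as bandit arms. The method does well on multimodal examples, and its authors suggest that it may scale to high dimensions. Their theory concerns the inner loop, with the partition and tolerance held fixed. The regret bound for sampling is proportional to $1/(\gamma T)$, where $T$ is the budget and $\gamma\le Z$ is the smallest acceptance rate of a box. It thus takes effect only at budgets where rejection ABC already works. Any larger saving must come from the outer loop, which is the subject of this paper.

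Decreasing tolerances are also the basis of sequential Monte Carlo ABC \cite{sisson,beaumont}. Restricting the prior to a learned region goes back at least to Blum and Fran\c{c}ois \cite{bf}, and is now common in neural simulation-based inference \cite{miller,deistler}. The convergence argument of Deistler et al.\ \cite{deistler} assumes that the region contains the support of the posterior. Buchner \cite{buchner} studies the coverage of one region construction in nested sampling. Alsing et al.\ \cite{alsing} and Li and Fearnhead \cite{lf} describe efficient proposals once the posterior has been located.

The obstacle to a general guarantee is well known. A mode may be negligible at one tolerance and dominant at a later one. Such modes make tempering slow \cite{wsh}, and finite-sample bounds for sequential Monte Carlo depend on how well the mode weights persist along the path \cite{ms}. The closest result we know is in optimization. Hashimoto et al.\ \cite{hyd} show that repeated classification can beat random search exponentially. They need a small disagreement coefficient, and this coefficient is unbounded already for unions of two intervals.

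We show that no condition of this kind is needed when the data come from the model. Our sampler, ABC-Cover, reveals the data to itself one cell of a partition at a time. Posterior probabilities then form a martingale, so the masses discarded in different rounds add up and are not amplified on average. The resulting oracle inequality says that \emph{if efficient tree proposals exist along the tolerance path, they can be learned with an overhead quadratic in the length of the path} (Theorem \ref{thm:main}). The quadratic overhead is unavoidable (Theorem \ref{thm:minimax}). We also prove an exponential separation between sequential designs and designs with boundedly many rounds, which include all amortized methods (Theorem \ref{thm:nec}).

Several ingredients are borrowed. The posterior martingale is classical, and it also drives sampling by stochastic localization \cite{ams}. Our proposals are minimum volume sets \cite{sn}, and they serve the same purpose as the densifiers of De et al.\ \cite{dds}. We remove a logarithmic factor with an argument of Aden-Ali et al.\ \cite{ahlz}. The passage from partitions to balls uses noisy ABC \cite{fp,wilkinson} and the familiar device of a randomly shifted grid \cite{arora}.

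Section \ref{sec:abc} sets up the problem. Section \ref{sec:cover} presents the algorithm and its guarantees, and Section \ref{sec:limits} the lower bounds. Section \ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{Approximate Bayesian Computation}\label{sec:abc}

Let $\theta_0\in\Theta$ be drawn from a known prior $\pi$, and let $X\sim P_{\theta_0}$ be the summary statistic of the data. The simulator is a black box: a query $\theta$ returns an independent draw from $P_\theta$. We measure cost by the number of queries. For an acceptance region $c$ in the summary space, put
\[
\nu_c(d\theta)=P_\theta(c)\,\pi(d\theta),\qquad Z(c)=\nu_c(\Theta),\qquad p(\cdot\mid c)=\nu_c/Z(c).
\]
Thus $Z$ is the prior predictive law of $X$ and $p(\cdot\mid c)$ is the ABC posterior. Write $\bar A=\Theta\setminus A$. If we propose from $\pi(\cdot\mid A)$, an acceptance costs $\pi(A)/\nu_c(A)$ simulations on average. The accepted draws follow the posterior conditioned on $A$, which is at total variation distance $p(\bar A\mid c)$ from the posterior. Throughout, $\lesssim$ and $\asymp$ hide only universal constants.

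\subsection{Tolerance Schedules Revisited}

A \emph{data tree} is a sequence $\Cc_0,\dots,\Cc_S$ of finite partitions of the summary space. The partition $\Cc_0$ is trivial, and each cell of $\Cc_{s-1}$ splits into at most $B$ cells of $\Cc_s$. Cells with $Z(c)=0$ are ignored. We write $c^-$ for the parent of $c$, and $c_s$ for the cell of $\Cc_s$ containing $X$. The path $c_0\supset c_1\supset\dots\supset c_S$ is our tolerance schedule, and $p(\cdot\mid c_S)$ is the target. Section \ref{sec:balls} shows how to make $c_S$ the usual ball of radius $\varepsilon$.

If a sampler's output has law $Q_c$ when $c_S=c$, its \emph{risk} is
\begin{equation}\label{eq:risk}
\Risk=\sum_{c\in\Cc_S}Z(c)\,\TV\big(Q_c,\,p(\cdot\mid c)\big).
\end{equation}
The mean cost of rejection ABC is $\E[1/Z(c_S)]$, which is the number of leaves. For a full binary tree this is $2^S$.

\subsection{Our Approach: ABC-Cover}

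We keep the nested structure of \cite{okr}. In round $s$, an inner loop proposes from the current set, accepts the simulations that fall in $c_s$, and covers the accepted parameters with a new set. The outer loop then descends one level of the data tree. Round $s$ uses the observation \emph{only through $c_s$}.

We may therefore imagine running the algorithm down every branch, with independent simulations, before $X$ is seen. This produces a random set $A_c$ for each cell $c$, with $A_c=\Theta$ at the root. The family $(A_c)$ is independent of $(\theta_0,X)$, and the actual run is $A_s=A_{c_s}$.

\begin{lemma}\label{lem:add}
For any such family and any level $s$,
\[
\sum_{c\in\Cc_s}Z(c)\,\E\,p(\bar A_c\mid c)=\P(\theta_0\notin A_s)\le\sum_{j=1}^s\sum_{c\in\Cc_j}\E\,\nu_c(A_{c^-}\setminus A_c).
\]
\end{lemma}

\begin{proof}
Condition on the family and use $\P(\theta_0\in D,X\in c)=\nu_c(D)$. This gives the equality. For the inequality, note that $\theta_0\notin A_s$ implies $\theta_0\in A_{j-1}\setminus A_j$ for some $j\le s$.
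\end{proof}

For a particular data set, the posterior mass discarded in round $j$ can grow by a factor $Z(c_j)/Z(c_S)$ by the last round. Lemma \ref{lem:add} says that it does not grow on average. It remains to make each round lose little while keeping the next round cheap.

\section{ABC-Cover}\label{sec:cover}

Fix a countable class $\A$ of measurable subsets of $\Theta$, with $\Theta\in\A$ and VC dimension at most $V\ge1$. The main example is the class of \emph{$K$-leaf tree sets} in $\mathbb R^d$. These are unions of leaves of an axis-aligned tree with at most $K$ leaves and rational split points. They have at most $(8d(n+1))^K$ traces on $n$ points, so we can take $V\lesssim K\log(2Kd)$.

\subsection{Inner Loop: Covers of Least Prior Mass}

Each round of Algorithm \ref{alg:cover} fits two sets, on two independent batches of size $N\ge V$, and takes their union.\footnote{Ties are broken by a fixed enumeration of $\A$. If the least mass is not attained, take the first set within $\zeta$ of the infimum. This adds $2\zeta$ to the bound on $\E\,\pi(A_c)$ in Lemma \ref{lem:round}. The data tree is finite and $\zeta>0$ is arbitrary, so we suppress this term.} If $\pi(A_{s-1})=0$, the round is skipped and $A_s=A_{s-1}$. If the last round accepts nothing, an arbitrary parameter is returned.

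\begin{algorithm}[t]
\caption{ABC-Cover}\label{alg:cover}
\begin{algorithmic}[1]
\Statex \textbf{Input:} prior $\pi$, cells $c_1\supset\dots\supset c_S$, class $\A$, VC bound $V$, batch size $N$
\State \textbf{Initialize} $A_0=\Theta$
\For{$s=1,\dots,S$}
\For{$i=1,2$}
\State (Propose) Draw $N$ parameters from $\pi(\cdot\mid A_{s-1})$ and simulate at each
\State (Accept) Keep the draws whose simulation falls in $c_s$
\State (Cover) $\widehat A_i\gets$ a set in $\A$ of least prior mass omitting at most $V$ kept draws
\EndFor
\State (Update) $A_s\gets$ whichever of $\widehat A_1\cup\widehat A_2$ and $A_{s-1}$ has less prior mass
\EndFor
\State \Return the first accepted draw of round $S$, and the set $A_S$
\end{algorithmic}
\end{algorithm}

Put $\tau=V/N$. An oracle that knows the simulator would balance the prior mass of a proposal against the posterior mass it omits. Its loss at the cell $c$, and its total loss at level $s$, are
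\begin{equation}\label{eq:oracle}
r(c)=\inf_{A\in\A}\big\{\tau\,\pi(A)+\nu_c(\bar A)\big\},\qquad
\rho_s=\sum_{c\in\Cc_s}r(c)=\E\inf_{A\in\A}\Big\{\tau\frac{\pi(A)}{Z(c_s)}+p(\bar A\mid c_s)\Big\}.
\end{equation}

\begin{lemma}\label{lem:round}
There is a universal constant $C_0\ge1$ such that, for each cell $c$ other than the root,
\[
\E\big[\nu_c(A_{c^-}\setminus A_c)\mid A_{c^-}\big]\le C_0\,\tau\,\pi(A_{c^-})
\qquad\text{and}\qquad
\tau\,\E\big[\pi(A_c)\mid A_{c^-}\big]\le 2r(c).
\]
\end{lemma}

\noindent\emph{Proof.} See Section \ref{sec:pround}.

\medskip
The right side of the second bound does not involve $A_{c^-}$. The factor of two is therefore not compounded from round to round.

\begin{remark}[Other classifiers]
The first bound is also available for CART, BART or a neural network, by the tolerance limit argument of Wilks \cite{wilks}. Fit a score on the first batch. Keep the points of $A_{s-1}$ that score at least as high as some accepted draw of the second batch, or all of $A_{s-1}$ if there is none. By exchangeability, a further proposal is both accepted and left out with probability at most $1/(N+1)$. Minimizing the prior mass is needed for the second bound.
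\end{remark}

\subsection{Outer Loop: An Oracle Inequality}

The main inequality needs no assumption. It is easiest to read under the following one.

\begin{assumption}\label{ass:cover}
There are sets $A^*_c\in\A$ such that, at every level $s$,
\[
\sum_{c\in\Cc_s}\pi(A_c^*)\le M\qquad\text{and}\qquad\sum_{c\in\Cc_s}\nu_c(\bar A_c^*)\le\eta .
\]
\end{assumption}

The first sum equals $\E[\pi(A^*_{c_s})/Z(c_s)]$. When $\eta=0$, it is the oracle's mean number of simulations per acceptance. The second sum is the mean posterior mass that the oracle omits. The sets $A_c^*$ for different cells need not be related, and the likelihood inside them is unrestricted.

\begin{thm}\label{thm:main}
For every prior, simulator and data tree, ABC-Cover uses at most $T=2NS$ simulations in $S$ rounds and satisfies
\begin{equation}\label{eq:main}
\max\big\{\Risk,\ \P(\theta_0\notin A_S)\big\}\le 2C_0B\sum_{s=0}^{S-1}\rho_s,
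\qquad
\E\,\frac{\pi(A_S)}{Z(c_S)}\le\frac{2\rho_S}{\tau}.
\end{equation}
In particular, under Assumption \ref{ass:cover},
\begin{equation}\label{eq:rate}
\Risk\lesssim B\Big(\frac{MVS^2}{T}+S\eta\Big).
\end{equation}
\end{thm}

\noindent\emph{Proof.} See Section \ref{sec:pmain}.

\medskip
For a binary tree with $\eta=0$, risk $\delta$ costs $O(MVS^2/\delta)$ simulations. The algorithm does not need to know $M$ or $\eta$. The learned set $A_S$ can be reused for further draws, and it satisfies $\E[\pi(A_S)/Z(c_S)]\le2M$. Moreover, $\P(\theta_0\notin A_S)$ is also the mean mass outside $A_S$ of the exact posterior given the \emph{full} data. The restricted prior $\pi(\cdot\mid A_S)$ can thus supply training parameters to any later method, with truncation error bounded by \eqref{eq:main}.

\subsubsection{Competing with the Best Tree}

The proposals of \cite{okr} reweight the leaves $\Omega_k$ of a tree, so that $q=\sum_{k\le K}q_k\,\pi(\cdot\mid\Omega_k)$. With $h=dq/d\pi$, the importance weight of a trial has mean $Z(c)$ and second moment $\int h^{-1}d\nu_c$. The number of simulations per effective sample is therefore
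\[
W_c(q)=Z(c)^{-2}\int h^{-1}\,d\nu_c .
\]

\begin{coro}\label{cor:three}
\begin{enumerate}
\item[(a)] \emph{(Weighted trees.)} Let $\A$ be the $K$-leaf tree sets. If there are $K$-leaf tree proposals $q_c$ with $\sum_{c\in\Cc_s}Z(c)W_c(q_c)\le W$ at every level, then $\Risk\lesssim B\sqrt{WVS^3/T}$.
\item[(b)] \emph{(Level sets.)} If $\{\theta:P_\theta(c)\ge\tau\}\in\A$ for every cell $c$, then
\[
\Risk\lesssim BS\;\E\min\Big\{1,\frac{\tau}{P_{\theta_0}(c_S)}\Big\}.
\]
\item[(c)] \emph{(Unknown tree size.)} Given classes $\A_1,\dots,\A_J$ with VC bounds at most $N$, there is a sampler using at most $2NSJ$ simulations whose risk is at most the smallest of the $J$ bounds in \eqref{eq:main}.
\end{enumerate}
\end{coro}

\noindent\emph{Proof.} See Section \ref{sec:pmain}.

\medskip
In (b), the acceptance rate under the prior has been replaced by the acceptance rate at the true parameter. In (c), taking $K=2,4,8,\dots$ adapts to the number of leaves at the price of a logarithmic factor.

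\subsubsection{From Cells to Balls}\label{sec:balls}

Let $X\in[0,1)^m$, let $|\cdot|$ be the maximum norm, and let $\varepsilon=2^{-k}$ with $k\ge1$. Write $Z_\varepsilon(y)$ and $p_\varepsilon(\cdot\mid y)$ for the acceptance rate and posterior of the usual region $\{x:|x-y|<\varepsilon\}$.

A shift $U\in[0,1)^m$ defines a binary data tree of depth $S=m\log_2(1/\varepsilon)$. Visit the coordinates cyclically, and at the $i$th visit cut coordinate $j$ along the grid $U_j+2^{1-i}\mathbb Z$. The leaves are cubes of side $2\varepsilon$, intersected with $[0,1)^m$. To \emph{run ABC-Cover at $y$}, draw $U$ uniformly from the finitely many shifts that make $y$ the centre of one of these cubes, and descend to that cube. The acceptance boxes then shrink to the usual ball, but their centres are randomly offset along the way.

Let $\bar\rho_s$ be the average of $\rho_s$ over a uniform shift, and let $\xi$ be an independent uniform point of $(-1,1)^m$. At level $s=mi$, the number $\bar\rho_s$ is the mean oracle loss \eqref{eq:oracle} for ordinary ABC with tolerance $2^{-i}$ and centre $X+2^{-i}\xi$.

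\begin{thm}\label{thm:balls}
\begin{enumerate}
\item[(a)] Run ABC-Cover at $y=X+\varepsilon\xi$, and let $Q_y$ be the law of its output. Then
$\E\,\TV\big(Q_y,p_\varepsilon(\cdot\mid y)\big)\lesssim\sum_{s<S}\bar\rho_s$.
\item[(b)] Put $h=\varepsilon/2$ and run ABC-Cover at $y=X+h\xi$. Make $2N$ more proposals from $\pi(\cdot\mid A_S)$, and return the first whose simulation is within $h$ of $X$. The law $Q_X$ of this output satisfies
$\E\,\TV\big(Q_X,p_{h}(\cdot\mid X)\big)\lesssim4^m\sum_{s\le S}\bar\rho_s$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} See Section \ref{sec:pballs}.

\medskip
Part (a) concerns noisy ABC and loses nothing with the dimension. Part (b) concerns the ABC posterior at the unperturbed observation, which is the target in \cite{okr}.

\begin{exa}\label{ex:modes}
Let $\pi$ be uniform on $[0,1]^d$ and let $X=G(\theta)+e\in[0,1)^m$. The noise satisfies $|e|\le\varepsilon$, and its law may depend on $\theta$ in any way. The unknown map $G$ depends on an unknown set $I$ of $m$ coordinates. Suppose that the parameter cube splits into $J$ measurable pieces, on each of which
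\[
|\theta_I-\theta'_I|\le L\,|G(\theta)-G(\theta')| .
\]
The map need not be continuous, and the posterior may have $J$ distant modes. Rejection ABC accepts with probability at most $J(4L\varepsilon)^m$.

Let $\A$ consist of unions of $J$ rational boxes, each restricting $m$ coordinates. There are at most $(d(n+1)^2)^{Jm}$ traces on $n$ points, so $V\lesssim Jm\log(2Jd)$. At level $s$, put $i=\lfloor s/m\rfloor$. There are at most $2^{m(i+1)}$ cells, and each confines $G(\theta)$ to a cube of side $2^{2-i}$. Hence each $\nu_c$ is carried by $J$ rational boxes whose sides in the coordinates $I$ are at most $L2^{3-i}$. Assumption \ref{ass:cover} holds for every shift, with $M=J(16L)^m$ and $\eta=0$. Error $\delta$ in either part of Theorem \ref{thm:balls} therefore costs
\[
O\big(\delta^{-1}J^2\log(2Jd)\,\log^2(1/\varepsilon)\big)
\]
simulations, with a constant depending only on $m$ and $L$. At the usual scale $\varepsilon\asymp n^{-1/2}$ for $n$ observations, this is of order $\log^2n$, against at least order $n^{m/2}$ for rejection ABC.
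\end{exa}

\section{Limits of Adaptive ABC}\label{sec:limits}

The bound \eqref{eq:rate} pays one factor of $S$ for the number of rounds and another for sharing the error among them. One might hope to save the second factor by recycling simulations or by backtracking. We show that this is impossible, even for a scalar parameter.

Let $\pi$ be uniform on $[0,1)$ and let $X\in\{0,1\}^S$. The data tree is the tree of prefixes, so the target is the exact posterior given $X$. Let $\A_K$ be the unions of at most $K$ intervals with rational endpoints. This class has $V=2K$. Let $\mathcal P(M,K,S)$ be the set of simulators satisfying Assumption \ref{ass:cover} for $\A_K$ with $\eta=0$. A competing algorithm sees all of $X$ from the start, makes at most $T$ adaptive queries, and sees the entire output of each.

\begin{thm}\label{thm:minimax}
Let $2\le M\le2^{S/2}$, $K\ge3+\log_2S$ and $MKS^2\le T\le M2^{S/4-8}$. Then
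\[
\inf_{\mathrm{algorithms}}\ \sup_{\mathcal P(M,K,S)}\Risk\ \asymp\ \frac{MKS^2}{T},
\]
and ABC-Cover attains this order.
\end{thm}

\noindent\emph{Proof.} See Section \ref{sec:pminimax}.

\medskip
The hard simulators have one obvious mode and, occasionally, a hidden mode of equal mass. The hidden mode can branch off at any of about $S$ scales. These scales must be searched separately, so a typical one receives only about $T/(MS)$ useful queries. At each scale the class has room for about $K$ hidden modes just too small to be found with that many queries. Each scale then contributes risk of order $KMS/T$.

The next result shows that each of three features of Theorem \ref{thm:main} is necessary.

\begin{thm}\label{thm:nec}
Let $S\ge2$ and consider any algorithm with at most $T$ queries.
\begin{enumerate}
\item[(a)] \emph{(Many rounds.)} If the queries are made in $R$ batches, then some simulator in $\mathcal P(1,1,S)$ gives $\Risk\ge 3/4-T2^{-\lfloor(S-2)/R\rfloor}$.
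\item[(b)] \emph{(Typical data.)} For some simulator in $\mathcal P(2,2,S)$ and some observation of positive probability, the total variation error is at least $1/2-(T+1)/(2^S-1)$.
\item[(c)] \emph{(Finite VC dimension.)} Let $\A$ be any class that shatters a set of $2^S$ points, and let $\pi$ be uniform on that set. Then some simulator satisfying Assumption \ref{ass:cover} with $M=1$ and $\eta=0$ gives $\Risk\ge1-(T+1)2^{-S}$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} See Section \ref{sec:pnec}.

\medskip
The case $R=1$ of (a) covers every method that works from one reference table, however the table is designed or processed. Such methods need order $2^S$ simulations for a risk that ABC-Cover reaches with $O(S^2)$. The exponent $S/R$ is sharp. Keeping only every $\lceil S/R\rceil$th level of the data tree and the leaves, Theorem \ref{thm:main} gives $\Risk\lesssim2^{S/R}MKR^2/T$ in at most $R$ rounds.

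Part (c) and Theorem \ref{thm:main} give a dichotomy for proposal classes. Fix $M\ge1$ and $\delta\in(0,1)$, take $\eta=0$, and ask for risk $\delta$ under every prior. The cost is $O(S^2)$ if $\A$ has finite VC dimension, and $\Omega(2^S)$ otherwise.

\section{Concluding Remarks}\label{sec:conc}

We have shown that fitting trees to ABC acceptances along a tolerance path can reduce the simulation cost exponentially, and we have found the sharp order of that cost. The guarantee is for ABC-Cover. We do not know whether it extends to ABC-Tree as published, which uses greedy splits and balls centred at the observation.

There are three limitations. First, the factor $M$ includes the noise of the simulator and can be exponential in the dimension of the summaries. Theorem \ref{thm:minimax} shows that it cannot be dropped. Second, the guarantee is an average over the prior predictive. If the law of the data has density at most $\Gamma$ relative to it, the risk bound is multiplied by $\Gamma$, and by Theorem \ref{thm:nec}(b) some restriction of this kind is needed. Third, we count simulations and not computation. For dyadic trees with at most $D$ cuts per coordinate on each branch, the covering step can be solved by dynamic programming as in \cite{blanchard}, in time polynomial in $N$, $K$ and $(D+1)^d$. A fast covering step for large $d$ remains open.

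\appendix
\section{Proof of Theorems}

\subsection{Proof of Lemma \ref{lem:round}}\label{sec:pround}

Condition on $A_{c^-}$ and put $a=\pi(A_{c^-})$. Both bounds are trivial if $a=0$, so let $a>0$.

\paragraph{Lost mass.} Let $P$ be the law on $\Theta\times\{0,1\}$ of a proposal and its acceptance indicator. The sets $E_A=\bar A\times\{1\}$, $A\in\A$, form a class of VC dimension at most $V$, and $P(E_A)=\nu_c(A_{c^-}\setminus A)/a$. Each $E_{\widehat A_i}$ contains at most $V$ points of its batch. Whichever set the update selects,
\[
\nu_c(A_{c^-}\setminus A_c)\le a\,P\big(E_{\widehat A_1}\cap E_{\widehat A_2}\big).
\]
Lemma \ref{lem:two} below bounds the mean of the right side by $C_0\tau a$.

\paragraph{Prior mass.} Fix $A\in\A$. In one batch, the number of accepted draws outside $A$ has mean at most $N\nu_c(\bar A)/a$. By Markov's inequality, this number exceeds $V$ in at least one batch with probability at most $2\nu_c(\bar A)/(\tau a)$. On that event we use $\pi(A_c)\le a$. Otherwise $A$ is feasible in both covering steps, so $\pi(A_c)\le2\pi(A)$. Therefore
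\[
\E\,\pi(A_c)\le2\pi(A)+2\nu_c(\bar A)/\tau .
\]
Multiply by $\tau$ and take the infimum over $A$. \qed

\medskip
The next lemma and its proof follow \cite[Section 2]{ahlz}, with up to $V$ sample errors allowed.

\begin{lemma}\label{lem:two}
Let $\mathcal E$ be a countable class of VC dimension at most $V$. Consider a rule that, given $N$ independent draws from $P$, selects a set in $\mathcal E$ containing at most $V$ of them. Its outputs $\widehat E_1,\widehat E_2$ on two independent samples satisfy $\E\,P(\widehat E_1\cap\widehat E_2)\le C_0V/N$.
\end{lemma}

\begin{proof}
We use the relative deviation inequality of Vapnik and Chervonenkis, in the form proved in \cite{ast}. If $Q_j$ is the empirical measure of $j$ independent draws from any law $Q$, and $\Pi$ is the growth function of $\mathcal E$, then for $t>0$,
\[
\P\Big(\exists E\in\mathcal E:\ Q(E)-Q_j(E)>\sqrt{t\,Q(E)}\Big)\le4\,\Pi(2j)\,e^{-jt/4}.
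\]
Outside this event, $Q(E)\le2Q_j(E)+t$ for all $E$. Let $\Delta_j$ be the supremum of $Q(E)$ over the sets containing at most $V$ of the $j$ draws, with $\sup\emptyset=0$. For $j\ge V$, Sauer's lemma gives $\Pi(2j)\le(2ej/V)^V$. Integrating the tail yields $\E\Delta_j\lesssim(V/j)\log(2ej/V)$. For $j<V$ we use $\Delta_j\le1$. Thus, for a universal $C_1\ge1$,
\begin{equation}\label{eq:delta}
\E\Delta_j\le C_1\big(V/(j+1)\big)^{2/3}\qquad(j\ge0).
\end{equation}

Let $D$ be a fixed set with $v=P(D)>0$. The number $J$ of points of the first sample in $D$ is binomial, so $\E[1/(J+1)]\le1/(Nv)$. Given $J$, these points are independent draws from $P(\cdot\mid D)$, and $\widehat E_1$ contains at most $V$ of them. By \eqref{eq:delta} and Jensen's inequality,
\[
\E\,P(\widehat E_1\cap D)\le C_1v\,(\tau/v)^{2/3}.
\]
Put $f(z)=\P(z\in\widehat E_1)$ and take $D=\{f>t\}$. The left side is then at least $tv$, which gives $P(f>t)\le(C_1/t)^{3/2}\tau$. By independence,
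\[
\E\,P(\widehat E_1\cap\widehat E_2)=\int f^2\,dP=\int_0^12t\,P(f>t)\,dt\le4C_1^{3/2}\tau .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:three}}\label{sec:pmain}

\paragraph{The theorem.} At the root, $\nu_c=\pi$ and $\tau\le1$, so $r(c)=\tau$. Together with Lemma \ref{lem:round}, this gives
\begin{equation}\label{eq:vol}
\sum_{c\in\Cc_s}\E\,\pi(A_c)\le2\rho_s/\tau\qquad(0\le s\le S).
\end{equation}
The case $s=S$ is the second claim in \eqref{eq:main}. Each cell has at most $B$ children, so Lemmas \ref{lem:add} and \ref{lem:round} give
\begin{equation}\label{eq:lost}
\P(\theta_0\notin A_s)\le C_0\tau B\sum_{j=0}^{s-1}\sum_{c\in\Cc_j}\E\,\pi(A_c)\le2C_0B\sum_{j=0}^{s-1}\rho_j .
\end{equation}
At a leaf $c$, the output is the first accepted draw among $2N$ proposals from $\pi(\cdot\mid A_{c^-})$. Apply Lemma \ref{lem:skip} below with $J=1$, conditionally on $A_{c^-}$. By convexity of total variation, \eqref{eq:vol} and \eqref{eq:lost},
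\[
\Risk\le\sum_{c\in\Cc_S}\E\Big[\nu_c(\bar A_{c^-})+\frac{\pi(A_{c^-})}{2N}\Big]
\le\P(\theta_0\notin A_{S-1})+\frac{B\rho_{S-1}}{V}\le2C_0B\sum_{s=0}^{S-1}\rho_s .
\]
Under Assumption \ref{ass:cover} we have $\rho_s\le\tau M+\eta$. Since $\tau=2VS/T$, this proves \eqref{eq:rate}. \qed

\paragraph{The corollary.} For (a), let $h=dq_c/d\pi$ and $A=\{h\ge t\}$, which is a $K$-leaf tree set. Then $\pi(A)\le1/t$ and $\nu_c(\bar A)\le t\int h^{-1}d\nu_c=tZ(c)^2W_c(q_c)$. Optimizing over $t$ gives $r(c)\le2Z(c)\sqrt{\tau W_c(q_c)}$. By Jensen's inequality, $\rho_s\le2\sqrt{\tau W}$.

For (b), the level set gives $r(c)\le\int\min\{\tau,P_\theta(c)\}\,\pi(d\theta)$. Summing over $\Cc_s$ yields $\rho_s\le\E\min\{1,\tau/P_{\theta_0}(c_s)\}$. Now use $c_s\supset c_S$.

For (c), run rounds $1,\dots,S-1$ separately for each class. Replace the last round by the procedure of Lemma \ref{lem:skip}, applied to the $J$ resulting sets with $n=2N$. The proof of the theorem then applies to each class. \qed

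\begin{lemma}\label{lem:skip}
Fix an acceptance region $c$ with $Z(c)>0$ and sets $A^1,\dots,A^J$. Take an infinite sequence of independent prior draws. Simulate at a draw only if, for some $j$, it is among the first $n$ to fall in $A^j$. Return the earliest accepted draw, or anything if there is none. The output is within total variation distance
\[
\min_j\Big\{p(\bar A^j\mid c)+\frac{\pi(A^j)}{nZ(c)}\Big\}
\]
of $p(\cdot\mid c)$.
\end{lemma}

\begin{proof}
Imagine a simulation at every draw. The earliest accepted draw $\theta^*$ has law $p(\cdot\mid c)$. Fix $A=A^j$. We may assume $\nu_c(A)>0$, and we put $a=\nu_c(A)/\pi(A)$. The output equals $\theta^*$ unless $\theta^*\notin A$, or $\theta^*\in A$ occurs after the $n$th visit to $A$. The second case requires that nothing is accepted up to and including that visit. This has probability at most $(1-a)^n\le1/(na)$, and given this event $\theta^*$ still has law $p(\cdot\mid c)$. The second case therefore has probability at most $p(A\mid c)/(na)=\pi(A)/(nZ(c))$.
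\end{proof}

\subsection{Proof of Theorem \ref{thm:balls}}\label{sec:pballs}

\paragraph{Part (a).} Let $U$ be uniform and independent of $(\theta_0,X)$. Let $y$ be the centre of the leaf cube containing $X$. Write $U=U'+2\varepsilon I$, where $U'$ is uniform on $[0,2\varepsilon)^m$ and $I$ is an independent uniform element of $\{0,\dots,2^{k-1}-1\}^m$. The leaf cubes depend only on $U'$. Given $(\theta_0,X)$, the difference $y-X$ has the law of $\varepsilon\xi$. Also $y$ determines $U'$, and $I$ is independent of $(\theta_0,X,y)$. So $(\theta_0,y,U)$ has the same law as in the procedure of part (a).

For almost every $y$, the boundary of the cube centred at $y$ is $Z$-null, so the posterior given the leaf is $p_\varepsilon(\cdot\mid y)$. Averaging Theorem \ref{thm:main} over $U$ proves (a).

For later use, let $e(y)$ and $a(y)$ be the means of $p_\varepsilon(\bar A_S\mid y)$ and $\pi(A_S)$ in the run at $y$. The centre has density $Z_\varepsilon(y)/(2\varepsilon)^m$, so the same averaging gives
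\begin{equation}\label{eq:avg}
\int e(y)\frac{Z_\varepsilon(y)}{(2\varepsilon)^m}\,dy\lesssim\sum_{s<S}\bar\rho_s,
\qquad
\int_{\{Z_\varepsilon>0\}}\frac{a(y)}{(2\varepsilon)^m}\,dy\le\frac{2\bar\rho_S}{\tau}.
\end{equation}

\paragraph{Part (b).} The cube $\{x:|x-y|<h\}$ splits into $2^m$ orthants, in each of which all distances are less than $h$. If $x$ lies in such an orthant $O$, then $Z_h(x)\ge Z(O)$. Hence
\begin{equation}\label{eq:orth}
\int_{|x-y|<h}\frac{Z(dx)}{Z_h(x)}\le2^m\,\mathbb I\{Z_\varepsilon(y)>0\}.
\end{equation}
By Lemma \ref{lem:skip}, the mean error is at most $\E\,p_h(\bar A_S\mid X)+\E[a(y)/(2NZ_h(X))]$.

For the first term, draw $\theta'\sim p_h(\cdot\mid X)$, independently of everything else given $X$. The run depends on $(\theta',X)$ only through $y$. The density of $(\theta',y)$ relative to $\pi(d\theta)\,dy$ is
\[
\int P_\theta(dx')\int\frac{\mathbb I\{|x-x'|<h,\ |x-y|<h\}}{(2h)^mZ_h(x)}\,Z(dx)
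\le4^m\,\frac{P_\theta\{x':|x'-y|<\varepsilon\}}{(2\varepsilon)^m},
\]
by the triangle inequality and \eqref{eq:orth}. So the first term, which equals $\P(\theta'\notin A_S)$, is at most $4^m$ times the first integral in \eqref{eq:avg}. By \eqref{eq:orth} and \eqref{eq:avg}, the second term is at most
\[
\frac{2^m}{2N}\int_{\{Z_\varepsilon>0\}}\frac{a(y)}{(2h)^m}\,dy\le\frac{4^m\bar\rho_S}{V}.
\]
Adding the two bounds proves (b). \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{sec:pminimax}

\paragraph{Upper bound.} Apply \eqref{eq:rate} with $B=2$, $V=2K$ and $N=\lfloor T/(2S)\rfloor\ge V$.

\paragraph{Setting and notation.} For the lower bound we construct a random simulator that always belongs to $\mathcal P(M,K,S)$, and we bound its mean risk. Put
\[
b=\lfloor\log_2M\rfloor-1,\qquad n=S-b,\qquad t=1+T2^{-b}.
\]
Then $M/4<2^b\le M/2$, $n\ge S/2$ and $2T/M\le t\le5T/M$. Let $\ell$ be the integer with $16t/n\le2^\ell<32t/n$, and put $\gamma=(K-2)2^{-\ell}/16$. The bounds on $T$ imply
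\begin{equation}\label{eq:par}
2^\ell\ge32Kn,\qquad \ell\le n/2,\qquad n\gamma\le1/512.
\end{equation}
For a binary word $v$, let $|v|$ be its length, and let $[v]\subset[0,1)$ be the interval of numbers whose binary expansion begins with $v$. The \emph{near ancestors} of a word $w$ are its prefixes of lengths $|w|-\ell,\dots,|w|-1$.

\paragraph{The random simulator.} Independently for each word $w$ with $\ell<|w|\le n$, do two independent things. First, \emph{mark} $w$ with probability $\gamma$. Second, choose its \emph{source} $\sigma(w)$ uniformly from the $2^\ell$ words of length $|w|$ that first differ from $w$ at position $|w|-\ell$.

The \emph{load} of a word is the number of marked words of which it is a near ancestor. A marked word is \emph{live} if each of its near ancestors has load at most $K-2$. Define $g:\{0,1\}^n\to\{0,1\}^n$ as follows. Set $g(x)=wz$ if
\begin{itemize}
\item $w$ is the only marked word whose source is a prefix of $x$, and $x=\sigma(w)z$;
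\item $w$ is live; and
\item $w$ is the longest marked prefix of $wz$.
\end{itemize}
In every other case set $g(x)=x$.

Take independent copies $g_u$ of $g$, indexed by $u\in\{0,1\}^b$. Given $\theta\in[x]$ with $|x|=n$, the simulator draws a fresh uniform \emph{noise word} $u$ and returns $(u,g_u(x))$.

\paragraph{Membership in the class.} Fix $v$ with $|v|\le n$. Suppose that $g(x)$ begins with $v$ and $x$ does not. Then $x=\sigma(w)z$ and $g(x)=wz$ for a live $w$. These two words agree before position $|w|-\ell$, so $|v|\ge|w|-\ell$. There are two cases.

If $|v|<|w|$, then $v$ is a near ancestor of $w$ and $[x]\subset[\sigma(w)]$. At most $K-2$ live words have $v$ as a near ancestor. If $|v|\ge|w|$, then $w$ is the longest marked prefix of $v$, so it is determined by $v$. Writing $v=wz'$, we have $[x]\subset[\sigma(w)z']$.

Together with $[v]$, these are at most $K$ intervals, and they cover all parameters mapped into $v$. As $v$ ranges over the words of a given length, each live $w$ contributes total length at most $2^{-|w|}$. There are at most $K2^{j-\ell}$ live words of length $j$, since each has a near ancestor of length $j-\ell$. The total length of the covers is therefore at most $1+nK2^{-\ell}\le2$.

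Summing over $u$ gives at most $2^{b+1}\le M$ at every level $s\ge b$. At levels $s<b$ we cover each cell by $[0,1)$, for a total of $2^s\le M$. Hence the simulator lies in $\mathcal P(M,K,S)$.

\paragraph{Hidden modes.} Fix an observation $(u,y)$ and write $g=g_u$. Let $y=wz$ with $|w|>\ell$, and put $x=\sigma(w)z$. Let $F_w$ be the event that
\begin{enumerate}
\item[(i)] $w$ is marked, and no other prefix of $y$ is marked;
\item[(ii)] $w$ is live;
\item[(iii)] no other marked word has a source that is a prefix of $x$.
\end{enumerate}
These $n-\ell$ events are disjoint. Condition on $w$ being marked and on $\sigma(w)$. Then (i) fails with probability at most $n\gamma$.

For (iii), at each length there are $2^\ell$ words whose source could be a prefix of $x$. Each of them other than $w$ is marked and has that source with probability $\gamma2^{-\ell}$. So (iii) also fails with probability at most $n\gamma$.

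For (ii), the load of a near ancestor, not counting $w$, is binomial with mean at most $2^{\ell+1}\gamma=(K-2)/8$. It reaches $K-2$ with probability at most $(e/8)^{K-2}\le2^{2-K}\le1/(2S)$. So (ii) fails with probability at most $\ell/(2S)\le1/4$. By \eqref{eq:par},
\begin{equation}\label{eq:F}
\P(F_w)\ge\gamma/2 .
\end{equation}

On $F_w$ we have $g(x)=y$, and (i) gives $g^{-1}(y)\subset\{x,y\}$. For the leaf $c=\{(u,y)\}$ it follows that $\nu_c([x])=2^{-S}$ and $Z(c)\le2\cdot2^{-S}$. Therefore
\begin{equation}\label{eq:tv}
Z(c)\,\TV\big(Q_c,p(\cdot\mid c)\big)\ge2^{-S}\sum_w\mathbb I\{F_w\}\big(1-2Q_c([\sigma(w)])\big).
\end{equation}
Here and below, $w$ ranges over the prefixes of $y$ longer than $\ell$. The left side is read as zero if $Z(c)=0$.

\paragraph{A hidden mode leaves no other trace.} Let $g^y$ be the map obtained after erasing all marks on prefixes of $y$. It is independent of the marks and sources of these prefixes. We claim that, on $F_w$, the maps $g$ and $g^y$ agree at every $x'$ that does not begin with $\sigma(w)$.

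Only the mark on $w$ is erased, so the marked words whose source is a prefix of $x'$ stay the same. Only the near ancestors of $w$ change their load. By (ii), their loads are at most $K-2$ both before and after, so the liveness of every other word is unchanged. Finally, erasing $w$ can affect whether another marked word $w'$ is the longest marked prefix of $w'z'$ only if $w'$ is a prefix of $w$. This is excluded by (i), and the claim follows.

\paragraph{Lower bound.} Run the algorithm on $(u,y)$ twice, with the same internal randomness and the same noise words. The real run uses the simulator above. The \emph{null run} uses $g^y$ in place of $g_u$. Call a point a \emph{probe} if it is the output of the null run, or a query of the null run whose noise word equals $u$. The noise words are fresh, so the mean number of probes is at most $t$.

Let $H_w$ be the event that some probe lies in $[\sigma(w)]$. The null run is independent of the mark and the source of $w$. The interval $[\sigma(w)]$ is uniform among the $2^\ell$ equal parts of
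\[
D_w=[\,y_1\cdots y_{j-1}(1-y_j)\,],\qquad j=|w|-\ell .
\]
So $\P(H_w)$ is at most $2^{-\ell}$ times the mean number of probes in $D_w$. The intervals $D_w$ are disjoint, and hence
\[
\sum_w\P(H_w)\le t2^{-\ell}\le n/16 .
\]
On $F_w\setminus H_w$, the claim shows that the two runs coincide, so the real output is outside $[\sigma(w)]$. Thus
\[
\E\big[\mathbb I\{F_w\}\,Q_c([\sigma(w)])\big]\le\P(w\text{ is marked},\,H_w)=\gamma\,\P(H_w).
\]
Take expectations in \eqref{eq:tv}, use \eqref{eq:F}, and sum over the $2^S$ observations:
\[
\E\,\Risk\ge\gamma\Big(\frac{n-\ell}{2}-\frac n8\Big)\ge\frac{\gamma n}{8}\gtrsim\frac{Kn^2}{t}\gtrsim\frac{MKS^2}{T}.
\]
Some realization of the simulator has at least this risk. \qed

\subsection{Proof of Theorem \ref{thm:nec}}\label{sec:pnec}

In (a) and (b), the simulator returns $g(x)$ when $\theta\in[x]$ and $|x|=S$, for a random map $g$.

\paragraph{Part (a).} Let $g(x)_i=x_i\oplus e(x_1\cdots x_{i-1})$, where $e$ assigns independent fair bits to the words shorter than $S$. The map $g$ is a bijection, and the preimage of a prefix of length $s$ is one interval of length $2^{-s}$. So the simulator lies in $\mathcal P(1,1,S)$.

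Fix the observation $y$. We can generate $g$ by drawing $x^*=g^{-1}(y)$ uniformly, along with an independent array $e'$ of fair bits. On prefixes of $x^*$ we set $e(x_1^*\cdots x^*_{i-1})=x_i^*\oplus y_i$, and elsewhere we set $e=e'$. Condition on $e'$ and on the algorithm's randomness. The answer to a query $x$ then depends on $x^*$ only through the length $j(x)$ of the common prefix of $x$ and $x^*$.

Put $h=\lfloor(S-2)/R\rfloor$. Consider a modified run in which queries of batch $i$ are answered with $\min\{j(x),ih\}$ in place of $j(x)$. In this run, batch $i$ depends only on the first $(i-1)h$ digits of $x^*$. Each of its queries therefore has $j(x)\ge ih$ with conditional probability at most $2^{-h}$. So the two runs differ with probability at most $T2^{-h}$. The modified output depends only on the first $Rh\le S-2$ digits, and it lies in $[x^*]$ with probability at most $1/4$. The posterior is carried by $[x^*]$. Averaging over $y$, which is uniform for every $g$, proves (a).

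\paragraph{Part (b).} Fix $y$, draw $x^*$ uniformly from the other $2^S-1$ words, and let $g$ be the identity except that $g(x^*)=y$. The simulator lies in $\mathcal P(2,2,S)$, and the posterior given $y$ puts mass $1/2$ on $[x^*]$. Until it queries $[x^*]$, the algorithm behaves as it would for the identity map. Its queries and output therefore meet $[x^*]$ with probability at most $(T+1)/(2^S-1)$.

\paragraph{Part (c).} Let the simulator be a uniformly random bijection from the shattered set onto $\{0,1\}^S$, and let it be constant elsewhere. The preimage of each cell in the shattered set is the trace of a member of $\A$. Hence Assumption \ref{ass:cover} holds with $M=1$ and $\eta=0$. The posterior is a point mass. Until that point is queried, it is uniform among the unqueried points of the shattered set. So $T$ queries and one output find it with probability at most $(T+1)2^{-S}$. \qed

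\end{document}
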